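# A Short Proof of Consistency for Retrospective Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Retrospective Approximation (RA), which minimizes a smooth expectation by solving sample-path problems with adapted sample sizes $M_k$ to adapted tolerances $\epsilon_k$. The main theorem of [1] states that, almost surely, the true gradient norm at RA's iterates eventually stays below any positive level. We give a self-contained proof, under the same assumptions, whose probabilistic part consists of two one-line estimates. It uses no tail bound, Borel–Cantelli lemma, stopping time or martingale theorem, and it shows in addition that the errors are summable. The first estimate also gives the accompanying $L_1$ results. Two of these are false as printed in [1], so we provide counterexamples and prove corrected versions.

## 1. Introduction

The problem of interest is

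$$\text{min:}\;\; f(x) := \mathbb{E}[F(x,Y)], \qquad x\in\mathbb{R}^d, \tag{Q}$$

where $F(x,Y)$ is smooth in $x$ and integrable for each $x$. An algorithm learns about $f$ only through samples of $F(\cdot,Y)$ and its gradient.

RA addresses (Q) by passing increasingly accurate sample averages to a deterministic solver. It was developed for stochastic root finding and simulation optimization [3, 7], and has since been applied to two-stage programs [8] and constrained problems [2, 5]. Our subject is the consistency theorem of [1], which rests on a sample-path growth condition. The proof there bounds a series of conditional tail probabilities through a chain of nine inequalities, and then invokes the conditional Borel–Cantelli lemma. The later treatment in [6] also works with tail probabilities, but assumes a uniform law for the relative gradient error, which is not a hypothesis of [1].

We instead add up the errors themselves. If $x^*$ is a critical point, the conditional mean of $\|X_k-x^*\|$ is at most a quantity $a_k$ that is known before iteration $k$. Discounting the $k$-th error by $e^{-(a_1+\cdots+a_k)}$ gives

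$$\mathbb{E}\Big[e^{-\sum_k a_k}\sum_k\|X_k-x^*\|\Big]\le\int_0^\infty e^{-t}\,dt=1 .$$

The assumption on sample sizes and tolerances makes $\sum_k a_k$ finite almost surely, so the errors are summable.

This simplifies the argument in three ways. First, no tail events are introduced, so Markov's inequality and the conditional Borel–Cantelli lemma both drop out, and no other convergence theorem is cited in their place. Second, the optimization and sampling errors are kept separate, which removes the steps that combine them under a square root and then split them again. Third, one estimate serves all three theorems of [1], whereas the rate is proved there by a second chain of inequalities.

The ingredients have precedents. Our first estimate is a conditional form of the calculation in [1, proof of Theorem 3]. The idea of weighting a series by functions of its accumulated conditional means is one we recall from Chen's elementary proof of the conditional Borel–Cantelli lemma [4], and discounting by predictable factors is familiar from Robbins and Siegmund [9]. Our contribution is the shorter proof assembled from these ideas, together with the corrections. No result from these papers is assumed.

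## 2. Retrospective Approximation

Given copies $Y_1,\dots,Y_m$ of $Y$, the sample-path problem is

$$\text{minimize: } f_m(x):=\frac1m\sum_{j=1}^m F(x,Y_j),\qquad x\in\mathbb{R}^d. \tag{$S_m$}$$

Let $\{\mathcal F_k,k\ge0\}$ be a filtration, with $\mathcal F_k$ describing the information available after iteration $k$. We write $f_{M_k}$ for the average formed during iteration $k$, and $\mathbb{E}_{k-1}$ for $\mathbb{E}[\,\cdot\mid\mathcal F_{k-1}]$. Conditional expectations are taken only of nonnegative variables, so they need no integrability hypothesis.

**Algorithm 1: Retrospective Approximation [1].** For $k=1,2,\dots$:

1. Select an integer $M_k\ge1$ and a tolerance $\epsilon_k>0$, both $\mathcal F_{k-1}$-measurable.
2. Run a deterministic solver on $(S_{M_k})$ to find $X_k$ with $\|\nabla f_{M_k}(X_k)\|\le\epsilon_k$.
3. Form a weighted average of $X_1,\dots,X_k$ as the next warm start.

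The inequality in Step 2 is the only property of the solver that we use.

## 3. Main Results

This section states the assumptions and theorems, numbered as in [1]. Complete proofs appear in Section 5.

### 3.1. Assumptions

Let $\mathcal X^*:=\{x:\nabla f(x)=0\}$. As in [1], where the proofs begin by choosing a point of this set, $\mathcal X^*$ is understood to be nonempty.

**Assumption 1 (Structure of the Integrand)** *For all $x,y\in\mathbb{R}^d$, $\|\nabla F(x,Y)-\nabla F(y,Y)\|\le L(Y)\|x-y\|$, where $L=L(Y)$ satisfies $\mathbb{E}[L^2]<\infty$.*

**Assumption 2 (Finite Variance)** *For some constant $\sigma\ge0$, all $k$ and all $x^*\in\mathcal X^*$, $\mathbb{E}_{k-1}[\|\nabla f_{M_k}(x^*)\|^2]\le\sigma^2/M_k$ a.s.*

**Assumption 3 (Sample-path Growth Condition)** *Let $\Lambda_{M_k}$ be the largest number such that*

$$\|\nabla f_{M_k}(x)-\nabla f_{M_k}(x^*)\|\ge\Lambda_{M_k}\|x-x^*\|\qquad\forall x\in\mathbb{R}^d,\ x^*\in\mathcal X^*. \tag{1}$$

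*For some constant $\Lambda>0$ and all $k$, $\mathbb{E}_{k-1}[\Lambda_{M_k}^{-2}]\le\Lambda^{-2}$ a.s. In particular, $\Lambda_{M_k}>0$ a.s.*

**Assumption 4 (Sample Sizes and Error Tolerances)** *Almost surely, $\sum_k M_k^{-1/2}<\infty$ and $\sum_k\epsilon_k<\infty$.*

These are the assumptions of [1], with two differences in wording. That paper defines $\Lambda_{M_k}$ as an infimum over admissible constants. This is a misprint for a supremum, since zero is always admissible and its proofs use (1). It also writes $(\mathbb{E}_{k-1}[\epsilon_k^2])^{1/2}$ in Assumption 4, which equals $\epsilon_k$ by Step 1.

### 3.2. Main Theorems

We begin with the main theorem. Its last sentence is Theorem 1 of [1], and the summability is a stronger conclusion.

**Theorem 1** *Under Assumptions 1–4, every $x^*\in\mathcal X^*$ satisfies*

$$\sum_{k=1}^\infty\|X_k-x^*\|<\infty\quad\text{a.s.}$$

*Hence, for each $\epsilon>0$, there is an a.s. finite random index $K(\epsilon)$ such that $X_k\in\mathcal H(\epsilon):=\{x:\|\nabla f(x)\|\le\epsilon\}$ for all $k\ge K(\epsilon)$.*

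Since limits are unique, Theorem 1 also shows that the assumptions permit only one critical point.

**Theorem 2 (Almost Sure and $L_1$ Consistency)** *Under Assumptions 1–4, almost surely,*

$$\|\nabla f(X_k)\|\to0,\qquad \operatorname{dist}(X_k,\mathcal X^*)\to0,\qquad \mathbb{E}_{k-1}[\|\nabla f(X_k)\|]\to0 .$$

*If $\mathbb{E}[\epsilon_k]\to0$, then also $\mathbb{E}[\|\nabla f(X_k)\|]\to0$.*

The condition $\mathbb{E}[\epsilon_k]\to0$ is absent from [1]. It follows from Assumption 4 when the tolerances are deterministic or have a common integrable bound. Section 4.1 shows that in general it can be neither removed nor replaced by a weaker condition on the tolerances.

**Theorem 3 (Non-Asymptotic Rate in $L_1$)** *Let Assumptions 1–3 hold, and let $M_1=m_1$, $c_1>1$ and $c_2>0$ be constants. If $M_k\ge c_1M_{k-1}$ and $\epsilon_k\le c_2M_k^{-1/2}$ for all $k\ge2$, then for all $k\ge2$,*

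$$\mathbb{E}[\|\nabla f(X_k)\|]\le\Big(\frac1{\sqrt{c_1}}\Big)^{k-1}\,\frac{\mathbb{E}[L](c_2+\sigma)}{\Lambda\sqrt{m_1}} .$$

*The bound also holds for $k=1$ if $\epsilon_1\le c_2m_1^{-1/2}$.*

The statement in [1] has $m_1$ in place of $\sqrt{m_1}$, although its proof arrives at $\sqrt{m_1}$. Section 4.2 shows that the square root is needed.

## 4. Examples

Both corrections can be seen on one problem. Take $d=1$ and $F(x,Y)=x^2/2$, with $Y$ a fair coin. Each iteration draws fresh coins, and these generate the filtration. Then $\mathcal X^*=\{0\}$, and Assumptions 1–3 hold with $L=\Lambda=1$ and $\sigma=0$. Let $M_k=4^k$, and let the solver return $X_k=\epsilon_k$, as Step 2 permits. For any choice of tolerances,

$$\mathbb{E}[\|\nabla f(X_k)\|]=\mathbb{E}[\epsilon_k]. \tag{2}$$

### 4.1. Summable Tolerances Without $L_1$ Convergence

By (2), an $L_1$ guarantee covering all admissible problems and solvers requires $\mathbb{E}[\epsilon_k]\to0$. To see that Assumption 4 does not imply this, let $B_k\in\mathcal F_{k-1}$ be the event that the first coin of each of the iterations $1,\dots,k-1$ lands heads, and set

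$$\epsilon_k:=2^{-k}+2^{k-1}\mathbf 1_{B_k}.$$

The events $B_k$ decrease and $\mathbb{P}(B_k)=2^{1-k}$, so almost surely only finitely many occur. Thus Assumption 4 holds, yet $\mathbb{E}[\|\nabla f(X_k)\|]=1+2^{-k}$ for every $k$.

### 4.2. Equality in the Rate

Now take $\epsilon_k=2^{-k}$, so that $m_1=c_1=4$ and $c_2=1$. Both sides of the bound in Theorem 3 equal $2^{-k}$. With $m_1$ in place of $\sqrt{m_1}$, the right side would be $2^{-k-1}$ and the bound would fail.

## 5. Supplementary Materials

### 5.1. Proofs of Theorems 1, 2, and 3

Throughout, fix $x^*\in\mathcal X^*$ and put

$$D_k:=\|X_k-x^*\|,\qquad a_k:=\frac{\epsilon_k+\sigma M_k^{-1/2}}{\Lambda},\qquad A_k:=\sum_{j=1}^k a_j\quad(0\le k\le\infty).$$

#### 5.1.1. Proof of Theorem 1

We pass from distances to gradients using the standard fact that $f$ inherits smoothness from $F$. It is stated without proof in [1], and we verify the case we need.

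**Lemma 4** *Under Assumption 1, $\|\nabla f(x)\|\le\mathbb{E}[L]\,\|x-x^*\|$ for all $x$.*

**Proof** The mean value theorem gives $|F(x+h,Y)-F(x,Y)-\nabla F(x,Y)^\top h|\le L\|h\|^2$ for all $h$. Hence $\nabla F(x,Y)$ is integrable, and taking expectations shows that $\nabla f(x)=\mathbb{E}[\nabla F(x,Y)]$. Therefore $\|\nabla f(x)\|=\|\mathbb{E}[\nabla F(x,Y)-\nabla F(x^*,Y)]\|\le\mathbb{E}[L]\|x-x^*\|$. ■

**Theorem 1 (restated)** *Under Assumptions 1–4, almost surely, $\sum_kD_k<\infty$ and, for each $\epsilon>0$, $X_k\in\mathcal H(\epsilon)$ for all large $k$.*

**Proof** For a single iteration,

$$\mathbb{E}_{k-1}[D_k]\;\le\;\mathbb{E}_{k-1}\Big[\Lambda_{M_k}^{-1}\big(\epsilon_k+\|\nabla f_{M_k}(x^*)\|\big)\Big]\;\le\;a_k, \tag{3}$$

where the first inequality combines (1) at $x=X_k$ with Step 2 and the triangle inequality, and the second applies Cauchy–Schwarz to each of the two terms, using Assumptions 2 and 3.

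For the whole run, exchanging sums and expectations of nonnegative terms,

$$\mathbb{E}\Big[e^{-A_\infty}\sum_{k}D_k\Big]\;\le\;\sum_k\mathbb{E}\big[e^{-A_k}D_k\big]\;\le\;\mathbb{E}\Big[\sum_k e^{-A_k}a_k\Big]\;\le\;1, \tag{4}$$

where the first inequality uses $A_k\le A_\infty$, the second uses (3) and the $\mathcal F_{k-1}$-measurability of $A_k$, and the third uses $e^{-A_k}a_k\le\int_{A_{k-1}}^{A_k}e^{-t}\,dt$.

By Assumption 4, $e^{-A_\infty}>0$ a.s., so (4) forces $\sum_kD_k<\infty$ a.s. Lemma 4 then gives $\|\nabla f(X_k)\|\le\mathbb{E}[L]D_k\to0$ a.s., so $X_k\in\mathcal H(\epsilon)$ for all large $k$. ■

#### 5.1.2. Proof of Theorem 2

**Proof** The first limit was just shown, and the second holds because $\operatorname{dist}(X_k,\mathcal X^*)\le D_k$. Lemma 4 and (3) give

$$\mathbb{E}_{k-1}[\|\nabla f(X_k)\|]\le\frac{\mathbb{E}[L]}{\Lambda}\big(\epsilon_k+\sigma M_k^{-1/2}\big), \tag{5}$$

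and the right side tends to zero a.s. by Assumption 4. For the last assertion, take expectations in (5), and note that $\mathbb{E}[M_k^{-1/2}]\to0$ by bounded convergence, since $M_k\ge1$. ■

#### 5.1.3. Proof of Theorem 3

**Proof** Inequality (5) uses only Assumptions 1–3. Substitute

$$\epsilon_k+\sigma M_k^{-1/2}\le(c_2+\sigma)M_k^{-1/2}\le(c_2+\sigma)\big(m_1c_1^{\,k-1}\big)^{-1/2}$$

into it and take expectations. ■
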